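# Continual Synthesis of Joins under Differential Privacy

Claude

*Autonomous unpublished manuscript*

Join counts over a growing database with bounded frequencies can be continually released under differential privacy with polylogarithmic error. In the static setting, private answers can always be converted into a private synthetic database of essentially the same accuracy. This paper asks whether that remains true under continual observation, where the natural counterpart of a synthetic database is a synthetic *stream*, whose tuples cannot be withdrawn once published.

We show that it does not, and determine the optimal error. If all relations of a join share a join key, the error over $T$ time steps is $\Theta(\log^2 T)$, the same as for a single counter. For every other join it is $\Theta(T/\log^* T)$, and over an unbounded stream it is $\Theta(t)$ at time $t$, so that publishing the empty database is optimal up to a constant factor. These lower bounds use a fixed set of selections and two-way self-joins on a graph of degree 6. An $\Omega(T/\log^2 T)$ bound holds even for the contingency tables of a graph with categorical attributes.

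Additional Key Words and Phrases: Differential privacy; Join query; Continual observation; Synthetic data

## 1 INTRODUCTION

In the problem of *continual observation under differential privacy (DP)* [5, 8], tuples arrive in a stream $\mathbf I=(e^{(1)},e^{(2)},\dots)$, and at each time $t$ we must privately describe the instance $\mathbf I^{(t)}$ accumulated so far. Dong et al. [7], extending [11, 25], solved this problem for arbitrary join counting queries with predicates. When join values have constant frequency, any fixed set of such queries can be answered with polylogarithmic error.

The input to their mechanism is a stream of tuples, but its output is a stream of numbers. A replica or a stream processor expects tuples. It is therefore natural to ask for a private *synthetic stream*: a growing database $\mathbf J^{(1)}\subseteq\mathbf J^{(2)}\subseteq\cdots$, produced online, such that $q(\mathbf J^{(t)})\approx q(\mathbf I^{(t)})$ for every $t$ and every query $q$ in a given workload.

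If running time is ignored, this may look like mere post-processing. If tuples could be withdrawn, we would publish at each step the instance that best fits the noisy answers. If the input were known in advance, we would publish the stream that best fits all of them. Without privacy, we would copy the input. The question is what happens when all three requirements are imposed together.

| Workload | Answers only [5, 7, 14] | Synthetic stream of length $T$ (ours) | Unbounded synthetic stream (ours) |
|---|---|---|---|
| Worst case over a rooted join | $\Theta(\log^2T)$ | $\Theta(\log^2T)$ | $\mathrm{polylog}(t)$ |
| Worst case over any other join | $\Theta(\log^2T)$ | $\Theta(T/\log^*T)$ | $\Theta(t)$ |
| Contingency tables of a colored graph | $\Theta(\log^2T)$ | $\Omega(T/\log^2T)$, $O(T/\log^*T)$ | not studied |

Table 1. Optimal error under $\varepsilon$-DP. The workload, the frequency constraints and $\varepsilon$ are fixed, and $\log^*$ is the iterated logarithm.

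**Our contributions.** We call a join *rooted* if one set of attributes is a join key of all its relations. Two-way joins and stars are rooted, while longer paths and cycles are not. A workload over a join may contain its sub-joins and self-joins along its join keys, with arbitrary predicates. Our results are summarized in Table 1.

1. Every workload has a private synthetic stream with error $O(T/\log^*T)$ (Theorem 4.4).
2. This is optimal. A fixed workload of 73 queries, each with at most two atoms, requires error $\Omega(T/\log^*T)$, even under $(1,0.1)$-DP (Theorem 5.3).
3. Over an unbounded stream, a similar workload requires linear error (Theorem 5.4).
4. The polylogarithmic error of [7] survives exactly for rooted joins. All other joins suffer both lower bounds (Theorem 6.2).

The tight lower bounds use specially designed predicates on long attribute values. The phenomenon does not depend on either. With $O(\log T)$-bit tuples and only group-by on binary attributes, the error is still $\Omega(T/\log^2T)$ (Theorem 7.1).

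To our knowledge, the best bounds previously available for this problem were the trivial $O(T)$ and the $\Omega(\log^2T)$ inherited from counting [14]. No lower bound on query answers can give our results, since periodic recomputation answers any fixed set of bounded-sensitivity queries with error $\tilde O(\sqrt T)$ [17].

**Technical highlight.** A synthetic database must match the present counts and must also be *extendable* in every way that the real one is. For the upper bound, we define a distance that compares the next $r$ rounds of possible extensions of two instances. It has low sensitivity, and a net whose size is a tower of height $O(r)$. Hence we can privately look $r=\Theta(\log^*T)$ rounds ahead.

For the lower bound, we use expanders to make the synthetic stream commit to one string in each phase of the input. The real stream writes down its secret, then a fingerprint of it, then a fingerprint of the fingerprint, and so on. After $O(\log^*T)$ phases the string is short enough to be read from the counts. Working backwards, an accurate synthetic stream must have contained the secret from the very beginning.

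**Paper organization.** Sections 2 and 3 cover related work and preliminaries. Section 4 gives the general mechanism, Section 5 the matching lower bounds, and Section 6 the dichotomy. Section 7 treats contingency tables and retractions, and Section 8 lists open problems.

## 2 RELATED WORK

In the static setting, synthetic data and query answers are equivalent information-theoretically [2, 9], and the known gap between them is computational [26]. Static synthesis of multi-table databases is studied in [4, 13].

Under continual observation, counting was solved by the binary mechanism [5, 8], which was recently shown to be optimal [14]. Graph pattern and join counts are studied in [7, 11, 18, 25]. Polynomial lower bounds are known for other statistics [17], and for mechanisms that must forget deleted records [6]. All these works release numbers. Continually updated synthetic data has been considered for point sets [16], single tables [19], and graph cuts [21], but not for join counts.

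The closest model to ours is that of Bun et al. [3]. There, a fixed population reports one new bit per round, and each synthetic record must be extended without changing its past. They give accurate mechanisms for two classes of queries on individual records. Our mechanism for rooted joins follows their idea of extending synthetic records to match noisy histograms.

We borrow three further ideas. The look-ahead distance iterates the Hausdorff construction behind local-global graph convergence [15]. Our types are in the style of Ehrenfeucht–Fraïssé games [20]. Shrinking a string by $\log^*n$ rounds of polynomial fingerprints comes from message authentication over a narrow trusted channel [12, 24]. In our setting the join counts play the role of that channel.

## 3 PRELIMINARIES

### 3.1 Notation

Let $[n]:=\{1,\dots,n\}$. Logarithms are binary. A schema has relations $R_1(\mathbf x_1),\dots,R_h(\mathbf x_h)$, and an instance is a finite set of tuples. Attribute domains are countably infinite unless stated otherwise. A stream contains, at each time step, either a tuple that has not appeared before or the dummy $\perp$.

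A *frequency constraint* $\mathrm{mf}(R_i,\mathbf x)\le\tau$ says that at most $\tau$ tuples of $R_i$ share any one value on $\mathbf x\subseteq\mathbf x_i$. We fix a set of such constraints, at most $m$ per relation. Instances and streams that satisfy them are *legal*. A subset of a legal instance is legal.

A *join counting query* counts the results of an equi-join, possibly with self-joins, that satisfy an arbitrary predicate. A *workload* $\mathcal W$ is a finite set of such queries for which there is a $G\ge1$ with

$$|q(I)-q(J)|\le G\cdot|I\triangle J|\qquad\text{for all }q\in\mathcal W\text{ and all legal }I,J.$$

This holds whenever the atoms of each query are connected through constrained attributes. The schema, constraints and workload are regarded as constants.

**Definition 3.1 (Synthesizer).** A *synthesizer* is a randomized mechanism that, after reading the first $t$ steps of $\mathbf I$, outputs an instance $\mathbf J^{(t)}\supseteq\mathbf J^{(t-1)}$, where $\mathbf J^{(0)}=\emptyset$. It is *legal* if its outputs always are. Let

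$$\mathrm{err}_t:=\max_{q\in\mathcal W}\big|q(\mathbf J^{(t)})-q(\mathbf I^{(t)})\big|.$$

The *error* of the synthesizer over $T$ steps is the supremum of $\mathbb E[\max_{t\le T}\mathrm{err}_t]$ over legal streams.

Our synthesizers will be legal. The lower bounds of Sections 5 and 6 apply to all synthesizers.

### 3.2 Differential Privacy

Two streams are *neighbors* if one is obtained from the other by replacing a tuple with $\perp$. The distance between two streams is the length of a shortest chain of neighbors joining them.

**Definition 3.2.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathbf I)\in Y]\le e^\varepsilon\Pr[\mathcal M(\mathbf I')\in Y]+\delta$ for all neighbors $\mathbf I,\mathbf I'$ and all sets $Y$ of output sequences. We write $\varepsilon$-DP when $\delta=0$, and assume $\varepsilon\le1$.

We use post-processing, basic composition and group privacy [10], together with the following two facts.

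**Lemma 3.3 (Exponential mechanism [10, 23]).** *Given $N$ candidates whose costs have sensitivity $\lambda$, there is an $\varepsilon$-DP mechanism that, with probability at least $1-\beta$, selects a candidate whose cost is within $(2\lambda/\varepsilon)\ln(N/\beta)$ of the minimum.*

**Lemma 3.4.** *Let $x\in\{0,1\}^n$ be uniform, and let $\hat x\in\{0,1\}^n$ be computed from $x$ by a mechanism that is $(1,0.1)$-DP with respect to flipping one bit. Then $\Pr[\hat x_p\ne x_p]>0.24$ for every $p$.*

*Proof.* Let $a_c=\Pr[\hat x_p\ne x_p\mid x_p=c]$. Privacy gives $1-a_0\le ea_1+0.1$ and $1-a_1\le ea_0+0.1$. Adding them yields $(a_0+a_1)/2\ge0.9/(1+e)>0.24$. □

### 3.3 Clipping and the Binary Mechanism

The online map $\mathrm{Clip}$ replaces a tuple of $R_i$ with $\perp$ if, for some constraint $\mathrm{mf}(R_i,\mathbf x)\le\tau$, at least $\tau$ earlier tuples of $R_i$ in the *unclipped* stream agree with it on $\mathbf x$. Its output is legal, and it leaves legal streams unchanged. One extra input tuple displaces at most one other tuple per constraint, which gives the following.

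**Lemma 3.5 ([7, Lemma 5.2]; see also [1, 18]).** *$\mathrm{Clip}$ maps neighbors to streams at distance at most $m+1$.*

Two legal streams at distance $d$ are joined by a chain of $d$ steps through legal streams, by deleting first and inserting afterwards. Thus a mechanism that is $\varepsilon/(m+1)$-DP on legal streams becomes $\varepsilon$-DP on all streams when preceded by $\mathrm{Clip}$. In the upper bounds we may therefore assume that the input is legal.

**Lemma 3.6 (Binary mechanism [5, 8]).** *The prefix sums of $T$ bits can be continually released under $\varepsilon$-DP so that, for any constant $c$, all errors are $O(\log^2T/\varepsilon)$ with probability $1-T^{-c}$. Over an unbounded stream, for any constant $\beta>0$, the error is $\mathrm{polylog}(t)/\varepsilon$ at all times $t$ with probability $1-\beta$.*

## 4 A SYNTHESIZER FOR ARBITRARY JOINS

The obvious approach is to keep extending the synthetic database so that it fits the current answers. It fails even when the answers are exact.

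*Example 4.1.* Consider directed graphs with in-degree and out-degree at most 1, and count edges, length-2 paths and triangles. Let the real graph consist of $2n$ disjoint paths with two edges each. A synthetic graph with $n$ isolated edges and $n$ disjoint three-edge paths has the same three counts. Now the real stream closes all its paths, reaching $6n$ edges and $2n$ triangles. The $3n$ synthetic edges on long paths can never lie in a triangle, so every legal extension has error $\Omega(n)$. □

### 4.1 The Look-ahead Distance

We divide time into $r$ rounds of length $L=\lceil T/r\rceil$, padding with dummies. For a legal instance $I$, let $\mathrm{Ext}(I)$ be the set of legal $I'\supseteq I$ with $|I'\setminus I|\le L$, and let $F(I)=(q(I)/G)_{q\in\mathcal W}$. Define pseudometrics on legal instances by

$$\rho_0(I,J)=\|F(I)-F(J)\|_\infty,\qquad \rho_{k+1}(I,J)=\max\Big\{\rho_0(I,J),\ H_k\big(\mathrm{Ext}(I),\mathrm{Ext}(J)\big)\Big\},$$

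where $H_k$ is the Hausdorff distance under $\rho_k$. In particular,

$$\inf_{J'\in\mathrm{Ext}(J)}\rho_k(I',J')\le\rho_{k+1}(I,J)\qquad\text{for every }I'\in\mathrm{Ext}(I).\tag{1}$$

The first property we need is low sensitivity.

**Lemma 4.2.** *For all legal $I$ and $J$, $\rho_k(I,J)\le(m+1)^k|I\triangle J|$.*

*Proof.* The case $k=0$ is the definition of $G$. By induction and symmetry, it suffices to find, for each $I'\in\mathrm{Ext}(I)$, some $J'\in\mathrm{Ext}(J)$ with $|I'\triangle J'|\le(m+1)|I\triangle J|$.

Start from $I'$ and delete $I\setminus J$. Then insert the missing tuples of $J$ one at a time. Each insertion overfills at most $m$ groups of tuples sharing a constrained value, each by one. Since $J$ is legal, every such group contains a tuple outside $J$, which we delete. The result $J'$ is legal and satisfies $J\subseteq J'\subseteq J\cup(I'\setminus I)$. We have made at most $|I\setminus J|+(m+1)|J\setminus I|$ changes. □

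The second property is that $\rho_k$ has a net whose size does not depend on $T$. Let $\gamma=L/r$, $N_0=(r^2+1)^{|\mathcal W|}$, and $N_{k+1}=N_0\cdot2^{N_k}$.

**Lemma 4.3.** *For $0\le k\le r$, there is a set $\mathcal K_k$ of at most $N_k$ legal instances such that every legal $I$ with $|I|\le(r-k)L$ has $\rho_k(I,K)\le\gamma$ for some $K\in\mathcal K_k$.*

*Proof.* Let $\mathrm{tp}_0(I)=\lfloor F(I)/\gamma\rfloor$ coordinatewise, and

$$\mathrm{tp}_{k+1}(I)=\big(\mathrm{tp}_0(I),\ \{\mathrm{tp}_k(I'):I'\in\mathrm{Ext}(I)\}\big).$$

If $|I|\le rL$, the coordinates of $F(I)$ lie in $[0,rL]$, so $\mathrm{tp}_0$ takes at most $N_0$ values. By induction, $\mathrm{tp}_k$ takes at most $N_k$ values on instances of size at most $(r-k)L$. Also by induction, $\mathrm{tp}_k(I)=\mathrm{tp}_k(K)$ implies $\rho_k(I,K)\le\gamma$, because each extension of one instance has the same $\mathrm{tp}_{k-1}$ as some extension of the other. Take one instance of each type. □

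### 4.2 The Mechanism

After each round, we privately locate the real instance in the net, looking ahead by as many rounds as remain. We then extend the synthetic instance towards the selected point.

> **Algorithm 1: LookAheadDP.**
>
> Set $J_0=\emptyset$. At time $jL$, for $j=1,\dots,r$, let $I_j=\mathbf I^{(jL)}$ and do the following.
>
> 1. Select $K_j\in\mathcal K_{r-j}$ by the exponential mechanism, with cost $\rho_{r-j}(I_j,\cdot)$, sensitivity $(m+1)^r$ and budget $\varepsilon/r$.
> 2. Choose $J_j\in\mathrm{Ext}(J_{j-1})$ that minimizes $\rho_{r-j}(\cdot,K_j)$ to within $\gamma$.
> 3. Output $J_j$ until the next round ends.

**Theorem 4.4.** *For any workload and any $\varepsilon\ge2/T$, there is a legal $\varepsilon$-DP synthesizer with error $O\big(GT/\log^*(\varepsilon T)\big)$.*

*Proof.* If $\varepsilon T$ is below a suitable constant, the empty output suffices. Otherwise, run Algorithm 1 with $r=\lfloor\log^*(\varepsilon T)/3\rfloor$. Only step 1 reads the input, so privacy follows from Lemma 4.2 and composition.

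For utility, note that $N_{k+1}\le2^{2^{N_k}}$, so $\log^*N_r\le2r+O(\log^*r)$. Hence, for large $r$,

$$2r^3(m+1)^r\ln(r^2N_r)\le2^{N_r}\le\varepsilon T.$$

With $\beta=1/r^2$, the loss in Lemma 3.3 is therefore at most $T/r^2\le\gamma$. By Lemma 4.3, with probability at least $1-1/r$, we have $\rho_{r-j}(I_j,K_j)\le2\gamma$ for all $j$.

Assume this, and let $d_j=\rho_{r-j}(I_j,J_j)$, so $d_0=0$. Since $I_j\in\mathrm{Ext}(I_{j-1})$, (1) shows that the infimum in step 2 is at most $d_{j-1}+2\gamma$. Thus $\rho_{r-j}(J_j,K_j)\le d_{j-1}+3\gamma$, and $d_j\le d_{j-1}+5\gamma$. It follows that $d_j\le5r\gamma=5L$ for all $j$. The true answers move by at most $GL$ within a round, so $\mathrm{err}_t\le6GL$ for all $t$.

In the remaining case, which has probability at most $1/r$, we still have $\mathrm{err}_t\le GrL$. The error is therefore at most $7GL$. □

This mechanism is information-theoretic, and we make no claim about its running time.

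## 5 LOWER BOUNDS

Theorem 4.4 barely improves on the empty database. We now show that nothing better is possible. The schema is a single relation $E(A,B,P)$ with $\mathrm{mf}(E,A)\le6$ and $\mathrm{mf}(E,B)\le6$. We view a tuple as an edge $\{A,B\}$ of a bipartite graph, carrying a payload $P$.

### 5.1 The Workload and the Stream

**Fingerprints.** Let $u$ be a bit string of length $\ell>64$, and let $b=\lceil2\log\ell\rceil$. Regard $u$ as the polynomial $\sum_ju_jZ^{j-1}$ over the field with $2^b$ elements. A *fingerprint* of $u$ is a pair $(s,u(s))$, written as a string of $2b\le\ell/2$ bits. If $s$ is uniform, then:

- the fingerprint equals any fixed string with probability at most $2^{-b}$;
- it is also a fingerprint of a fixed $v\ne u$ of length $\ell$ with probability at most $(\ell-1)2^{-b}$.

These two bounds sum to at most $1/\ell$.

Given $n$, let $\ell_0=0$, $\ell_1=n$ and $\ell_{i+1}=2\lceil2\log\ell_i\rceil$. Let $r(n)$ be the first $i\ge1$ with $\ell_i\le64$. Then $r(n)$ is nondecreasing, $r(n)=O(\log^*n)$, and

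$$\sum_{1\le i<r(n)}1/\ell_i<1/32.\tag{2}$$

**Expanders.** For every $n$ of the form $3\cdot2^j$, there is a simple 3-regular bipartite graph $X_n$ with $n$ vertices on each side and second largest eigenvalue at most $2\sqrt2$ [22]. Its line graph is 4-regular, with spectral gap at least $3-2\sqrt2>1/6$. Hence, if $S$ is a set of edges of $X_n$ and $\mathrm{adj}(S)$ counts the ordered pairs of distinct edges of $S$ that share a vertex, then

$$4|S|-\mathrm{adj}(S)\ \ge\ \frac{|S|(3n-|S|)}{6\cdot3n}\ \ge\ \frac1{12}\min\{|S|,\ 3n-|S|\}.\tag{3}$$

**Blocks and markers.** Vertices are pairs of integers $(k,p)$, stored in column $A$ if $k$ is even and in column $B$ otherwise. Let $\Lambda$ be a set of pairs $(k,n)$, where $k\ge1$ and $n$ has the form $3\cdot2^j$. A *block* is a quadruple $(k,n,u,v)$ with $(k,n)\in\Lambda$, such that either

- $u$ is the empty string and $|v|=n$, in which case the block is *initial*; or
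- $v$ is a fingerprint of $u$.

We call $k$ its *level*, $n$ its *size*, and $v$ its *value*. The block consists of the $3n$ edges $\{(k-1,p),(k,p')\}$ for $(p,p')\in X_n$, each with payload $(n,u,v)$. Blocks $(k,n,u,v)$ and $(k+1,n',u',v')$ are *consecutive* if $v=u'$. For $k,p\ge1$, the *marker* $z_{k,p}$ is the edge $\{(k-1,p),(k,-p)\}$ with empty payload.

**The workload.** The workload $\mathcal W(\Lambda)$ ignores all tuples other than block edges and markers. It consists of the following counts.

| Count | What is counted |
|---|---|
| $\mathsf{Edges}$ | edges of blocks |
| $\mathsf{Init}$ | edges of initial blocks |
| $\mathsf{Bit}_j$, $j\in[64]$ | edges of blocks whose value has length between $j$ and 64 and has $j$th bit 1 |
| $\mathsf{Marks}$ | markers |
| $\mathsf{Adj}$ | ordered pairs of distinct edges of one block at a common vertex |
| $\mathsf{Conf}$ | ordered pairs of edges at a common vertex whose blocks are distinct and not consecutive |
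| $\mathsf{Match}$ | pairs of a marker $z_{k,p}$ and an edge at $(k-1,p)$ of an initial level-$k$ block whose value has $p$th bit 1 |

Each of the last three is the sum of a self-join on $A$ and a self-join on $B$, so there are 73 queries. We say that the output at some time is *$\alpha$-accurate* if every count in the table is within $\alpha$ of its true value. This holds whenever $\mathrm{err}_t\le\alpha/2$.

**The stream.** Fix a large $n$ and let $r=r(n)$. Fix pairs $(k_i,n_i)\in\Lambda$ for $i\in[r]$, with $k_{i+1}=k_i+1$ and $n_1=n$. Draw a uniform secret $x\in\{0,1\}^n$. Let $u_0$ be the empty string, let $u_1=x$, and let $u_{i+1}$ be a uniformly random fingerprint of $u_i$.

- *Phase 0* has $n$ steps. Step $p$ inserts $z_{k_1,p}$ if $x_p=1$, and $\perp$ otherwise.
- *Phase $i$*, for $i\in[r]$, inserts the $3n_i$ edges of the block $(k_i,n_i,u_{i-1},u_i)$.

All later steps are dummies. The stream is legal and does not depend on the synthesizer's coins. At the end of every phase, it satisfies $4\,\mathsf{Edges}=\mathsf{Adj}$ and $\mathsf{Conf}=0$.

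### 5.2 Accuracy Forces Commitment

Call a block *full* at some time if more than half of its edges are in the synthetic instance. A full block stays full. Let $\hat x_p=1$ if the synthetic instance contains $z_{k_1,p}$ at the end of phase 0, and $\hat x_p=0$ otherwise.

**Lemma 5.1.** *Suppose that the output at the end of some phase is $\alpha$-accurate. Then it has the following properties.*

*(a) The edges missing from full blocks and the edges present in non-full blocks number at most $60\alpha$ in total.*

*(b) Two distinct full blocks of size greater than $61\alpha$ have different levels. If their levels differ by one, they are consecutive.*

*(c) For any integers $c_k\ge0$, at most $3\sum_kc_k+\alpha$ edges are present in blocks whose level $k$ and size $n'$ satisfy $n'\le c_k$.*

*(d) Suppose further that this is not phase 0, that the output at the end of phase 0 was $\alpha$-accurate, and that at most $61\alpha$ edges are present in initial blocks other than $(k_1,n,u_0,x)$. Then $\hat x$ and $x$ differ in at most $45\alpha$ positions.*

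*Proof.* (a) The synthetic instance has $4\,\mathsf{Edges}-\mathsf{Adj}\le5\alpha$. Sum (3) over all blocks.

(b) Two such blocks of equal or adjacent levels share more than $61\alpha$ vertices $(k,p)$ with the same $k$. Each edge touches at most one of these vertices. By (a), more than $\alpha$ of them have edges of both blocks present. Unless the blocks are consecutive, this contradicts $\mathsf{Conf}\le\alpha$.

(c) Charge each such edge of level $k$ to its endpoint $(k-1,p)$, where $p\le c_k$. A block has at most three edges at a vertex. So a vertex charged $a>3$ times contributes at least $a(a-3)\ge a-3$ to $\mathsf{Conf}$.

(d) Let $Y^*$ be the set of real markers. Let $Y_0\subseteq Y$ be the sets of synthetic markers at the end of phase 0 and now. A block edge pairs with at most one marker in $\mathsf{Match}$, so

$$3|Y^*|-\alpha\le\mathsf{Match}\le3|Y\cap Y^*|+61\alpha.$$

From $\mathsf{Marks}$ we have $|Y|\le|Y^*|+\alpha$ and $|Y\setminus Y_0|\le2\alpha$. Hence $|Y\triangle Y^*|\le\alpha+124\alpha/3\le43\alpha$, and $|Y_0\triangle Y^*|\le45\alpha$. □

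For $i\in[r]$, consider the blocks $(k_i,n_i,u,v)$ with $|u|=\ell_{i-1}$ and $|v|=\ell_i$. Let $\mathsf b_i$ be the first of them to become full, with ties broken lexicographically. Let $v_i$ be its value, and let $\pi(i)$ be the phase in which it becomes full. We call a run *faithful* if all the $\mathsf b_i$ exist and

- **(F1)** $\pi$ is a permutation of $[r]$;
- **(F2)** $\mathsf b_{i-1}$ and $\mathsf b_i$ are consecutive for $2\le i\le r$;
- **(F3)** $v_r=u_r$;
- **(F4)** if $v_1=x$, then $\hat x$ and $x$ differ in at most $n/20$ positions.

Condition (F1) allows the synthesizer to fill the levels out of order. The next lemma shows that this does not help it.

**Lemma 5.2.** *A synthesizer whose run is faithful with probability at least $0.9$ is not $(1,0.1)$-DP.*

*Proof.* For $2\le i\le r$, call $i$ *lucky* if one of the following holds:

1. $\mathsf b_i$ is full by the end of phase $i-1$, and $v_i=u_i$;
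2. $\mathsf b_{i-1}$ is full by the end of phase $i-1$, $v_{i-1}\ne u_{i-1}$, and $u_i$ is a fingerprint of $v_{i-1}$.

Condition on the input and output up to the end of phase $i-1$. This fixes $u_{i-1}$, whether each of the two blocks is already full, and its value if so. The evaluation point of $u_i$ is still uniform, because the synthesizer is online. Thus $i$ is lucky with probability at most $1/\ell_{i-1}$. By (2), some $i$ is lucky with probability less than $1/32$.

Consider a faithful run with no lucky $i$. We show, for $i=r,\dots,1$, that $v_i=u_i$ and that $\pi(j)=j$ for all $j>i$. For $i=r$ this is (F3). Assume it for some $i\ge2$, so that $\pi$ permutes $[i]$. Since event 1 fails, $\pi(i)=i$, and hence $\pi(i-1)\le i-1$. By (F2), $u_i=v_i$ is a fingerprint of $v_{i-1}$. Since event 2 fails, $v_{i-1}=u_{i-1}$.

So $v_1=x$, and (F4) applies. The expected fraction of positions where $\hat x$ and $x$ differ is therefore at most $0.1+1/32+1/20<0.24$. However, $\hat x$ is computed from the output of phase 0, and flipping a bit of $x$ changes only one step of the input up to that time. The claim follows from Lemma 3.4. □

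### 5.3 Finite Streams

For a finite stream, we give all phases the same size. Let $\Lambda_{\mathrm{fin}}=\{(k,n):k\le r(n)\}$. Note that $\mathcal W(\Lambda_{\mathrm{fin}})$ does not depend on $T$.

**Theorem 5.3.** *Every $(1,0.1)$-DP synthesizer for $\mathcal W(\Lambda_{\mathrm{fin}})$ has error $\Omega(T/\log^*T)$.*

*Proof.* Take the largest $n=3\cdot2^j$ with $(3r(n)+1)n\le T$, so that $n=\Omega(T/\log^*T)$. Use the stream with $(k_i,n_i)=(i,n)$, and let $\alpha=n/10^4$. If the error is at most $\alpha/20$, then by Markov's inequality all outputs are $\alpha$-accurate with probability at least $0.9$. By Lemma 5.2, it suffices to show that such a run is faithful.

First, no block of size greater than $n$ ever becomes full. In the phase where it did, it would grow from at most $60\alpha$ edges to at least $6n-60\alpha$ edges, by Lemma 5.1(a). But $\mathsf{Edges}$ grows by at most $3n+2\alpha$ in a phase. Since $r(\cdot)$ is nondecreasing, all full blocks therefore have level at most $r$.

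Now consider the end of phase $r$. Let $c_k$ be the largest size of a full block of level $k$, or 0 if there is none. By (a) and (c),

$$3nr-\alpha\le\mathsf{Edges}\le3\sum_{k\le r}c_k+61\alpha.$$

Each $c_k$ is either $n$ or at most $n/2$, so all of them equal $n$. By (b), each level has exactly one full block of size $n$, and these blocks are consecutive. Together they hold at least $3nr-60\alpha$ edges. Hence

$$\text{all other blocks hold at most }61\alpha\text{ edges in total.}\tag{4}$$

Since the output only grows, (4) also holds at all earlier times.

Because $\mathsf{Init}\ge3n-\alpha$, one of the $r$ blocks is initial. It must be the first, as values are nonempty. The strings in the chain therefore have lengths $\ell_0,\dots,\ell_r$, so these blocks are $\mathsf b_1,\dots,\mathsf b_r$. This proves (F2).

If $f$ of them are full at the end of phase $j$, then (a), (4) and the accuracy of $\mathsf{Edges}$ give $|3nf-3nj|\le122\alpha$. So $f=j$, which proves (F1).

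For $j\le\ell_r$, the final synthetic $\mathsf{Bit}_j$ is within $121\alpha$ of $3n$ times the $j$th bit of $v_r$. The real one is $3n$ times the $j$th bit of $u_r$. This proves (F3). Finally, (F4) follows from (4) and (d). □

### 5.4 Unbounded Streams

The factor $\log^*T$ arises because $r$ phases share one error budget. If the error at time $t$ must be small relative to $t$, as it is in [7], the phases can grow geometrically and each can be checked at its own scale. Let $\Lambda_\infty=\{(k,3\cdot4^k):k\ge1\}$.

**Theorem 5.4.** *For every $(1,0.1)$-DP synthesizer for $\mathcal W(\Lambda_\infty)$ and every $t_0$, there is a legal stream on which, with probability greater than $0.1$, $\mathrm{err}_t>t/10^5$ for some $t\ge t_0$.*

*Proof.* Use the stream with $n_i=3\cdot4^{k_i}$, where $k_1$ is large enough that $n=n_1\ge t_0$. At the end of phase $i\ge1$, the real value of $\mathsf{Edges}$ lies in $[3n_i,4n_i)$, and the time is at most $5n_i$.

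Consider a run with $\mathrm{err}_t\le t/10^5$ for all $t\ge t_0$. Its output at the end of phase $i$ is $\alpha_i$-accurate, where $\alpha_i=n_i/10^4$ and $\alpha_0=\alpha_1$. By Lemma 5.2, it suffices to show that this run is faithful.

At the end of phase 0, no block of level at least $k_1$ is full, since $\mathsf{Edges}\le\alpha_0$. At the end of phase $i\ge1$, no block of level above $k_i$ is full, since that would take more than $6n_i$ edges. Some block of level $k_i$ is full, since otherwise (a) and (c) would give

$$\mathsf{Edges}\le3\sum_{k<k_i}3\cdot4^k+61\alpha_i\le n_i+61\alpha_i.$$

By (b), this block is unique. For $i\ge2$, it is consecutive with the one from phase $i-1$, because $n_{i-1}=n_i/4>61\alpha_i$.

At the end of phase 1, at most $61\alpha_1$ block edges lie outside the first of these blocks. By the accuracy of $\mathsf{Init}$, that block is initial. So the blocks are $\mathsf b_1,\dots,\mathsf b_r$ and $\pi$ is the identity, giving (F1) and (F2). Applying (d) at the end of phase 1 gives (F4).

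At the end of phase $r$, the block $\mathsf b_r$ holds at least $3n_r-60\alpha_r$ edges, and all others hold at most $n_r+61\alpha_r$. So for $j\le\ell_r$, the synthetic $\mathsf{Bit}_j$ is at least $3n_r-60\alpha_r$ if the $j$th bit of $v_r$ is 1, and at most $n_r+61\alpha_r$ otherwise. The real value is $3n_r$ or 0, according to the $j$th bit of $u_r$. This gives (F3). □

**Optimality.** Theorem 5.3 matches Theorem 4.4 up to a constant factor for constant $\varepsilon$. Theorem 5.4 is matched by the empty output, for which $\mathrm{err}_t\le Gt$.

## 6 A DICHOTOMY

Let $Q=R_1(\mathbf x_1)\bowtie\cdots\bowtie R_h(\mathbf x_h)$ be a connected natural join of $h\ge2$ distinct relations, each of which has a non-join attribute. As in [7], the *boundary* of $R_i$ is its family of join keys,

$$\mathcal B_{Q,i}=\{\mathbf x_i\cap\mathbf x_j:\ j\ne i,\ \mathbf x_i\cap\mathbf x_j\ne\emptyset\}.$$

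We impose $\mathrm{mf}(R_i,\mathbf x)\le D$ for all $\mathbf x\in\mathcal B_{Q,i}$, where $D\ge6$ is a constant.

A query is *over $Q$* if its atoms are connected by conditions of the following form: an atom on $R_i$ and an atom on $R_j$ agree on some $\mathbf x\in\mathcal B_{Q,i}\cap\mathcal B_{Q,j}$, where $i=j$ is allowed. It may carry any predicate. We call $Q$ *rooted* if some $\mathbf x_0$ belongs to $\mathcal B_{Q,i}$ for every $i$.

### 6.1 Rooted Joins

If $Q$ is rooted, then $\mathbf x_0$ is contained in every $\mathbf x_i$, and hence in every join key. Partition an instance into *cells*, one for each value $a$ of $\mathbf x_0$. An instance is legal exactly when all its cells are. A legal cell has at most $s=hD$ tuples, and every query over $Q$ is a sum over cells.

Within a cell we can afford to look ahead all the way. For a legal cell $C$ with value $a$, define by downward induction on $|C|$

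$$\mathrm{tp}(a,C)=\Big(|C|,\ (q(C))_{q\in\mathcal W},\ \{\mathrm{tp}(a,C\cup\{e\})\}_e\Big),$$

where $e$ ranges over the new tuples with value $a$ that keep the cell legal. The number of types is bounded by a constant $N$, whatever the predicates are.

Each insertion performs a *transition* $\sigma\to\sigma'$ between types. By the definition of types, if one cell of type $\sigma$ can perform this transition, then every cell of type $\sigma$ can. Let $c_{\sigma\sigma'}(t)$ count the real transitions $\sigma\to\sigma'$ up to time $t$.

> **Algorithm 2: RootedDP.**
>
> For each transition, run the binary mechanism with budget $\varepsilon/(2s)$ to obtain estimates $\tilde c_{\sigma\sigma'}(t)$. Let $\eta_t$ be a nondecreasing error bound for all these counters, from Lemma 3.6. At each time $t$, do the following.
>
> 1. Set $\hat c_{\sigma\sigma'}=\max_{t'\le t}\lceil\tilde c_{\sigma\sigma'}(t')-\eta_{t'}\rceil$, truncated to $[0,t]$.
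> 2. While some transition $\sigma\to\sigma'$ has been performed fewer than $\hat c_{\sigma\sigma'}$ times in the output and some synthetic cell has type $\sigma$, perform it on that cell.

**Lemma 6.1.** *RootedDP is a legal $\varepsilon$-DP synthesizer. If all counters respect their error bounds, then $\mathrm{err}_t=O(\eta_t)$ for all $t$.*

*Proof.* Removing one tuple changes the transitions of only one cell, at no more than $s$ time steps. This changes at most $2s$ input bits over all counters, which proves privacy. Legality holds by construction.

Fix $t$. Let $\Delta_{\sigma\sigma'}$ be $c_{\sigma\sigma'}(t)$ minus the number of synthetic transitions $\sigma\to\sigma'$. Since $c_{\sigma\sigma'}(t)-2\eta_t\le\hat c_{\sigma\sigma'}\le c_{\sigma\sigma'}(t)$, we have $\Delta_{\sigma\sigma'}\ge0$. When step 2 stops, each type $\sigma$ is in one of two situations.

In the first, all transitions out of $\sigma$ have reached their targets, so $\sum_{\sigma'}\Delta_{\sigma\sigma'}\le2N\eta_t$.

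In the second, no synthetic cell has type $\sigma$. Then the initial number of cells of type $\sigma$ is finite, and it is the same in both databases. The current real number is nonnegative and the synthetic one is zero. Subtracting gives $\sum_{\sigma'}\Delta_{\sigma\sigma'}\le\sum_{\sigma''}\Delta_{\sigma''\sigma}$.

Let $\Delta_k$ be the sum of $\Delta_{\sigma\sigma'}$ over transitions from cell size $k$ to $k+1$, with $\Delta_{-1}=0$. The two cases give $\Delta_k\le\Delta_{k-1}+2N^2\eta_t$, so $\sum_k\Delta_k\le2s^2N^2\eta_t$. A transition changes each query by an amount that is determined by the two types and is at most $G$. Hence $\mathrm{err}_t\le2Gs^2N^2\eta_t$. □

### 6.2 All Joins

**Theorem 6.2.** *Fix $\varepsilon\in(0,1]$, and let $Q$ be as above.*

1. *If $Q$ is rooted, every workload over $Q$ has an $\varepsilon$-DP synthesizer with error $O(\log^2T)$, and some workload requires $\Omega(\log^2T)$. Over an unbounded stream, one can achieve $\mathrm{err}_t\le\mathrm{polylog}(t)$ for all $t$ with probability $0.9$.*
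2. *Otherwise, every workload over $Q$ has an $\varepsilon$-DP synthesizer with error $O(T/\log^*T)$, and some workload requires $\Omega(T/\log^*T)$. Over an unbounded stream, some workload requires linear error in the sense of Theorem 5.4.*

*Proof.* (1) The upper bounds follow from Lemmas 3.6 and 6.1. For a finite stream, the counters fail with probability $O(1/T)$, and truncation keeps the error $O(T)$ in that case. For the lower bound, the query $|R_1|$ on tuples with fresh values is a continual counter. Every $\varepsilon$-DP counter has worst-case expected maximum error $\Omega(\log^2T)$ [14, Theorem 1].

(2) The upper bound is Theorem 4.4. For the lower bounds, we first claim that some $\mathcal B_{Q,i}$ has two distinct minimal sets. Otherwise, each $\mathcal B_{Q,i}$ has a least set $\mathbf y_i$, which is contained in every $\mathbf x_j$ that meets $\mathbf x_i$. Suppose that $\mathbf x_j$ meets $\mathbf x_i$, and write $\mathbf y_i=\mathbf x_i\cap\mathbf x_k$. Since $\mathbf y_i\subseteq\mathbf x_j$, the set $\mathbf x_j$ also meets $\mathbf x_k$. Hence $\mathbf y_j\subseteq\mathbf x_i\cap\mathbf x_k=\mathbf y_i$. By symmetry and connectivity, all the $\mathbf y_i$ are equal, so $Q$ is rooted, a contradiction.

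Let $\mathbf a\ne\mathbf b$ be minimal in $\mathcal B_{Q,i}$. Encode an edge $(A,B,P)$ of Section 5 as the tuple of $R_i$ that has $A$ on $\mathbf a\setminus\mathbf b$, has $B$ on $\mathbf b\setminus\mathbf a$, has 0 on $\mathbf a\cap\mathbf b$, and has the triple $(A,B,P)$ on every other attribute. The encoding is injective, since $R_i$ has a non-join attribute.

By minimality, no join key of $R_i$ lies inside $\mathbf a\cap\mathbf b$. So encoded edges that agree on a join key share an endpoint, and the hard streams remain legal. The self-joins on $A$ and $B$ become self-joins on $\mathbf a$ and $\mathbf b$, with predicates that ignore tuples that are not encodings. Decoding the output is post-processing, so Theorems 5.3 and 5.4 apply. □

## 7 EXTENSIONS

### 7.1 Contingency Tables

We now remove the long payloads and the special predicates, at the cost of a polylogarithmic factor. The schema describes a colored graph. A tuple of $V(A,X)$ gives vertex $A$ a color $X\in\{0,1\}^2$. A tuple of $E(A,B,C)$ is an edge of color $C\in\{0,1\}$ from a *parent* $A$ to a *child* $B$. The constraints are

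$$\mathrm{mf}(V,A)\le1,\qquad\mathrm{mf}(E,\{A,C\})\le1,\qquad\mathrm{mf}(E,B)\le2.$$

The workload $\mathcal W_{\mathrm{col}}$ consists of the 46 counts obtained by grouping each of

$$V,\qquad E,\qquad E(A,B,C)\bowtie V(B,X'),\qquad V(A,X)\bowtie E(A,B,C)\bowtie V(B,X')$$

by its color attributes. The idea is to publish a butterfly network along with the secret, and later use it to copy one random secret bit to $n$ vertices.

**Theorem 7.1.** *Every legal $(1,0.1)$-DP synthesizer for $\mathcal W_{\mathrm{col}}$ has error $\Omega(T/\log^2T)$.*

*Proof.* Take the largest $n=2^r$ with $(3r+1)n\le T$, and let $\alpha=n/(10^5r)=\Theta(T/\log^2T)$.

*The stream.* The vertices are $(j,y)$ for $0\le j\le r$ and $y\in\{0,1\}^r$. For $j\ge1$ and each $c\in\{0,1\}$, there is an edge of color $c$ from $(j,y)$ to $(j-1,y')$, where $y'$ is $y$ with its $j$th bit set to $c$. Draw a uniform secret $x\in\{0,1\}^n$, indexed by $\{0,1\}^r$, and an independent uniform address $b\in\{0,1\}^r$.

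Round 0 inserts all edges, and then spends one step on each $y$, giving $(0,y)$ the color $(0,1)$ if $x_y=1$. Round $j\in[r]$ gives every $(j,y)$ the color

$$\big(j\bmod2,\ x_{b_1\cdots b_jy_{j+1}\cdots y_r}\big).$$

The stream is legal. Call a vertex with color $(j\bmod2,1)$ a *$j$-token*, a notion that depends only on the parity of $j$. Let $a_j$ be the number of real $j$-tokens created in round $j$, so $a_0=\|x\|_1$ and $a_r=nx_b$.

Call a run *accurate* if every query is always within $\alpha/10$ of its true value. Each count used below is a signed sum of at most ten queries, and is then within $\alpha$. Suppose that the error is at most $\alpha/100$. Then on every fixed stream, the run is accurate with probability at least $0.9$.

*Tokens must be copied.* Let $E^*$ be the synthetic edge set at the end of round 0. Let $\mathrm{Par}_c(S)$ be the set of vertices with an $E^*$-edge of color $c$ into $S$. Let $K_j$ be the set of synthetic $j$-tokens created in round $j$. We claim that in an accurate run, for all $j\in[r]$,

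$$|K_j\setminus\mathrm{Par}_{b_j}(K_{j-1})|\le11\alpha.\tag{5}$$

Consider the edges of color $b_j$ from a $j$-token to a $(j-1)$-token. Their real number grows by $a_j$ in round $j$, so at least $a_j-2\alpha$ synthetic edges newly qualify. Discard those outside $E^*$, of which there are at most $2\alpha$. Also discard those whose child was colored in round $j$. There are at most $2\alpha$ such children, and hence at most $4\alpha$ such edges.

Every remaining edge has its parent in $K_j$. If its child is not in $K_{j-1}$, then $j\ge2$, and at the end of round $j-2$ the edge led from an uncolored parent to a $(j-1)$-token. The real instance had no such edge at that time. As $A$ is a key of $V$, the number of such edges is a count over $E\bowtie V$ minus a count over $V\bowtie E\bowtie V$. So the synthetic instance had at most $\alpha$ of them.

This leaves at least $a_j-9\alpha$ edges of $E^*$ with color $b_j$ from $K_j$ to $K_{j-1}$. Their parents are distinct, and $|K_j|\le a_j+2\alpha$. This proves (5).

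*Errors are not amplified.* Let $S_0=K_0$ and $S_j=\mathrm{Par}_{b_j}(S_{j-1})$. The set $S_r=S_r(b)$ depends only on $b$ and the output of round 0. Since $\mathrm{mf}(E,B)\le2$, every set $S$ satisfies

$$\tfrac12\big(|\mathrm{Par}_0(S)|+|\mathrm{Par}_1(S)|\big)\le|S|.\tag{6}$$

Let $Y_j=|K_j\setminus S_j|$ if (5) holds in rounds $1,\dots,j$, and $Y_j=0$ otherwise. We have

$$K_j\setminus S_j\subseteq\big(K_j\setminus\mathrm{Par}_{b_j}(K_{j-1})\big)\cup\mathrm{Par}_{b_j}(K_{j-1}\setminus S_{j-1}).$$

The bit $b_j$ is independent of everything before round $j$. So (6) gives $\mathbb E[Y_j]\le\mathbb E[Y_{j-1}]+11\alpha$, and hence $\mathbb E[Y_r]\le11r\alpha$.

*Decoding.* For each address $y$, set $\hat x_y=1$ if $|K_0|\le0.51n$ and $|S_r(y)|\ge0.95n$, and $\hat x_y=0$ otherwise. By (6), the average of $|S_r(y)|$ over $y$ is at most $|K_0|$. Thus $\Pr[\hat x_b=1]\le0.51/0.95<0.54$.

On the other hand, $\hat x_b=1$ whenever $x_b=1$, the run is accurate, $\|x\|_1\le0.505n$ and $Y_r\le0.04n$. Indeed, in that case $|K_0|\le0.51n$ and $|S_r|\ge n-2\alpha-0.04n$. For large $n$, this gives

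$$\Pr[\hat x_b=x_b=1]\ge0.45-o(1)-\frac{11r\alpha}{0.04n}\ge0.44.$$

Therefore $\Pr[\hat x_b\ne x_b]\le0.54+0.5-2\cdot0.44=0.16$. But $\hat x$ is computed from the output of round 0, and $b$ is independent of $(x,\hat x)$. This contradicts Lemma 3.4. □

### 7.2 Relaxing the Model

**Illegal outputs.** The legality assumption in Theorem 7.1 can be dropped by adding a constant number of self-joins. For each query, each of its atoms, and each constraint $\mathrm{mf}(R_i,\mathbf x)\le\tau$ on that atom's relation, add the query that extends a result by $\tau$ further tuples agreeing with that atom on $\mathbf x$, with all $\tau+1$ tuples distinct. The added queries vanish on legal instances.

Now pass the output of any synthesizer through $\mathrm{Clip}$. Every join result that is lost extends to a result of an added query. Hence error $\alpha$ on the larger workload yields a legal synthesizer with error $O(\alpha)$ on the original one.

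**Retractions.** Suppose that a mechanism outputs legal instances with error $\alpha$, but may withdraw up to $\kappa$ tuples in total. Feed every tuple it ever outputs to $\mathrm{Clip}$, in order of first appearance. At time $t$, this sequence is within distance $\kappa$ of a legal sequence that lists $\mathbf J^{(t)}$. By Lemma 3.5, we obtain a synthesizer with error $\alpha+G(m+1)\kappa$. For the workload of Theorem 5.3, therefore, $\alpha+\kappa=\Omega(T/\log^*T)$. Recovering polylogarithmic error requires withdrawing a nearly linear number of published tuples.

## 8 OPEN PROBLEMS

For contingency tables, a gap remains between $\Omega(T/\log^2T)$ and $O(T/\log^*T)$. More generally, we do not know whether Theorems 5.3 and 5.4 hold with $O(\log T)$-bit tuples. For rooted joins, our bound on the number of types grows as a tower in $D$, and the optimal dependence on the frequencies is open.
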